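# Deterministic Policy Gradient Lower Bounds for Training and Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy gradient algorithms replace greedy maximisation over actions by a gradient step, and so aim at a policy whose action-value gradient is small. We determine how quickly such a policy can be found in discounted MDPs with smooth rewards and transitions, a box of $m$-dimensional actions, and arbitrarily many states. An agent trains for $T$ iterations with an exact critic, and may then make $N$ simulator calls for each decision, with no memory between decisions. For a fixed discount and order of smoothness, sufficiently large $m$, and all budgets at most $2^{m/20}$, we prove that the minimax mean-squared projected gradient is

$$\Theta\left(\frac{1}{1+T+\log_m(1+N)}\right).$$

The natural deterministic policy gradient attains this rate when its last iterations are unrolled at decision time. In this regime, neither higher derivatives nor extensive search over actions can improve the rate, and each polynomial factor of decision-time computation is worth only a constant number of training iterations.

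## 1. Introduction

Policy iteration is hard to apply to continuous actions, because it maximises the action-value function globally in every state. Silver et al. (2014) proposed to follow the gradient of that function instead, and proved that the resulting on-policy update is the gradient of the return. With a sufficiently flexible actor, its fixed points are the policies whose action-value gradient vanishes. We call these policies *locally greedy*.

There are several ways in which one might hope to reach such a policy faster. The actor could use curvature (Kordabad et al., 2025). It could search the critic thoroughly in each state, in place of a single step. It could also refine its action by looking ahead in a simulator (Springenberg et al., 2020). Lookahead seems especially promising, since events more than $O(\log(1/\varepsilon))$ steps away change discounted values by at most $\varepsilon$.

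We show that in high-dimensional action spaces these devices have little worst-case value. Consider the task of making the mean-squared projected action-value gradient at most $\varepsilon^2$, for a fixed discount and order of smoothness. The natural gradient algorithm of Silver et al., with a tabular actor and an exact critic, takes $O(\varepsilon^{-2})$ iterations. We prove that every algorithm without lookahead takes $\Omega(\varepsilon^{-2})$ iterations, once the action dimension $m$ exceeds a constant multiple of $\log(1/\varepsilon)$. This holds even if, in every iteration and separately in every state, the algorithm makes $2^{m/20}$ adaptive queries to the critic and all its derivatives.

Our main result extends this bound to lookahead. If training stops after a small constant fraction of the required iterations, then each decision needs $m^{\Omega(1/\varepsilon^2)}$ simulator calls, provided that $m/\log m$ exceeds a constant multiple of $\varepsilon^{-2}$. The exponent is tight up to a constant factor: it is attained by recomputing the missing gradient steps recursively. Local optimality therefore has an effective planning depth of order $\varepsilon^{-2}$, although discounting suggests a depth of order $\log(1/\varepsilon)$.

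The usual obstacles to policy search are absent from our examples. The transitions are known and affine in the action. Every policy visits the states almost uniformly. There is exactly one locally greedy policy, and it is optimal.

## 2. Background

### 2.1. Preliminaries

We consider a Markov decision process (MDP) with a finite state space $\mathcal S$ of any size, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, and discount $0<\gamma<1$. Write $H=1/(1-\gamma)$. The action space is the box

$$\mathcal A=[-m^{-1/2},m^{-1/2}]^m,$$

which is scaled to have radius one in the Euclidean norm $|\cdot|$. Projection onto $\mathcal A$ is denoted by $\Pi$. A deterministic policy $\mu:\mathcal S\to\mathcal A$ has value functions

$$Q^\mu(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^\mu(s'),\qquad V^\mu(s)=Q^\mu(s,\mu(s)).$$

For an integer $k\ge2$, the MDP is *$k$-smooth* if $r$ and $p$ are $k$ times continuously differentiable in the action and

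$$\|D_a^j r(s,a)\|\le1,\qquad \Big\|D_a^j\sum_{s'}p(s'|s,a)f(s')\Big\|\le\|f\|_\infty \tag{1}$$

for all $s$, $a$, $f:\mathcal S\to\mathbb R$ and $0\le j\le k$. Derivatives are measured in operator norm. It follows that $|V^\mu|\le H$ and $\|D_a^jQ^\mu\|\le H$ for $0\le j\le k$.

Let $\rho_s^\mu(s')$ be the expected discounted number of visits to $s'$ when $\mu$ starts from $s$. These weights sum to $H$, and $\rho_s^\mu(s)\ge1$. We use the performance difference identity (Kakade and Langford, 2002),

$$V^{\mu'}(s)-V^\mu(s)=\sum_{s'}\rho_s^{\mu'}(s')\big[Q^\mu(s',\mu'(s'))-V^\mu(s')\big]. \tag{2}$$

### 2.2. Natural Deterministic Policy Gradient

Write $g^\mu(s)=\nabla_aQ^\mu(s,a)|_{a=\mu(s)}$. For an actor $\mu_\theta$ and a state distribution $\nu$, the update direction and metric of Silver et al. (2014) take the form

$$u=\mathbb E_{s\sim\nu}[\nabla_\theta\mu_\theta(s)\,g^\mu(s)],\qquad M=\mathbb E_{s\sim\nu}[\nabla_\theta\mu_\theta(s)\nabla_\theta\mu_\theta(s)^\top].$$

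Suppose that the actor is a table and $\nu$ has full support. Then the natural gradient $M^{-1}u$ equals $g^\mu$, and its squared length in this metric is $\mathbb E_\nu|g^\mu(s)|^2$. To respect the action bounds we project the update, and define

$$\mu^+(s)=\Pi\big(\mu(s)+g^\mu(s)/H\big), \tag{3}$$

$$e^\mu(s)=H|\mu^+(s)-\mu(s)|,\qquad \mathcal E_\nu(\mu)=\mathbb E_{s\sim\nu}\big[e^\mu(s)^2\big]. \tag{4}$$

Wherever the projection is inactive, $e^\mu(s)=|g^\mu(s)|$. We call $\mathcal E_\nu(\mu)$ the *mean-squared projected gradient*, and we call $\mu$ locally greedy if $e^\mu\equiv0$. These notions depend only on the policy, and not on its parameterisation.

### 2.3. Training and Lookahead

A *$(T,K,N)$-agent* knows $\mathcal S$, $m$ and $\gamma$, and starts by drawing a random seed. Its computation is unrestricted.

**Training** consists of $T$ iterations. In each one, the agent names a deterministic policy $\mu$, which is evaluated exactly. Then, separately in every state $s$, it makes up to $K$ queries to the critic. A query returns the value of $Q^\mu(s,\cdot)$ at a chosen action, together with all derivatives that exist there. The choice may depend on everything seen in earlier iterations, and on earlier answers at the same state. At the end of the iteration, all answers are pooled and stored.

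**Lookahead** takes place when the agent must act. Given a state $s$, it makes up to $N$ adaptive simulator calls and returns an action. A call specifies any state $s'$, any action $a$, and a number $\xi\in[0,1]$. It returns $r(s',a)$ with its derivatives, and a next state $G(s',a,\xi)$. Here $G$ is a fixed function such that $G(s',a,\xi)$ has law $p(\cdot|s',a)$ when $\xi$ is uniform (Ng and Jordan, 2000).

Nothing is carried from one decision to the next. The seed and the training record therefore define a deterministic policy $\hat\mu$. We judge the agent by $\mathbb E[\mathcal E_\nu(\hat\mu)]$, where the expectation is over the seed.

## 3. Limits of Local Policy Improvement

We first describe the source of the difficulty informally. We then state the lower bound and define the MDPs that establish it. The proof is in the appendices.

### 3.1. Hidden Bonuses

Suppose that a state pays a bonus near one secret corner of the action box, which we call its *key*. Blind search needs exponentially many trials to find the key. Now suppose that the values of the successor states spell out its coordinates. The action-value gradient then points at the key, so a locally greedy policy is obliged to collect the bonus.

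We arrange that the successors have these values only after they have collected bonuses of their own. Discounting weakens the signal at each link of this chain, but the next bonus restores it to full strength. The obligation can therefore extend over any number of steps.

A simple chain would not give our result. Lookahead could traverse it at a cost linear in its length. A tree would make lookahead expensive, but an agent could disable the root by acting badly on an exponentially small fraction of the leaves, at almost no cost in $\mathcal E_\nu$. We therefore connect successive layers by an expander graph. Expansion prevents a small set of errors from spreading, so the signal can only be interrupted by acting badly on a constant fraction of a layer. The same property forces the number of states that lookahead must inspect to grow geometrically with depth.

### 3.2. Lower Bound Theorem

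**Theorem 1.** *For every $\gamma\in(0,1)$ and $k\ge2$ there is $c=c(\gamma,k)>0$ with the following property. Let $m\ge2^{34}$ and $T,K,N\le2^{m/20}$. For every $(T,K,N)$-agent there is a $k$-smooth MDP on which*

$$\mathbb E[\mathcal E_\nu(\hat\mu)]\ge\frac{c}{1+T+\log_m(1+N)}, \tag{5}$$

*where $\nu$ is uniform on $\mathcal S$. Moreover:*

1. *The transition probabilities are affine in the action, and may be given to the agent in advance.*
2. *Exactly one policy is locally greedy, and it is optimal.*
3. *Starting from $\nu$, the state distribution of every policy lies between $\nu/2$ and $3\nu/2$ at every time.*

By the third property, we may replace $\nu$ in Equation 5 by the normalised discounted state distribution of any behaviour policy, or of $\hat\mu$ itself, and lose only a factor of two.

### 3.3. The Hard MDPs

**Graph.** We use the following theorem of Marcus et al. (2015). For every $m\ge3$ there are arbitrarily large simple $m$-regular bipartite graphs whose adjacency eigenvalues, apart from one copy each of $\pm m$, have magnitude at most $2\sqrt{m-1}$. Fix such a graph with $n\ge8(N+1)$ vertices on each side. Being regular and bipartite, it splits into $m$ perfect matchings. Set

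$$L=2T+2+\lfloor2\log_m(1+N)\rfloor. \tag{6}$$

Take $L$ layers of $n$ *nodes*, and join each pair of consecutive layers by a copy of this graph. A node $v$ in layer $l\ge2$ has *children* $v_1,\dots,v_m$ in layer $l-1$, one from each matching.

**States and transitions.** Each node $v$ carries $2m$ states $(v,i,\sigma)$, where $1\le i\le m$ and $\sigma\in\{-1,+1\}$. From any state $s$ of a node $v$ in layer $l\ge2$, the transitions are

$$p\big((v_j,j,\sigma)\,\big|\,s,a\big)=\frac{1+\sigma\sqrt m\,a_j/2}{2m},\qquad 1\le j\le m,\quad\sigma=\pm1. \tag{7}$$

From layer 1, every action leads to a uniformly random state of layer $L$. We fix one simulator $G$ for these transitions.

**Keys.** Each node $v$ has a key $x^v\in\mathcal A$. In layer 1 the key is $0$. All other keys are drawn independently and uniformly from $\{\pm m^{-1/2}\}^m$. Every state below layer $L$ can be written as $(v_j,j,\sigma)$ for exactly one node $v$. For this state, put

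$$b(v_j,j,\sigma)=\mathbf 1\{\sigma=\sqrt m\,x^v_j\}.$$

In layer $L$, put $b=1$.

**Rewards.** Fix an infinitely differentiable non-increasing function $\chi$ that equals $1$ on $(-\infty,1/100]$ and $0$ on $[1/25,\infty)$. The bump $\psi(y)=\chi(|y|^2)$ equals $1$ for $|y|\le1/10$ and $0$ for $|y|\ge1/5$. By the chain rule, its derivatives of order at most $k$ are bounded by some $B_k\ge1$ that does not depend on $m$. Set $h=1/(2B_k)$ and $\kappa=\gamma h/4\le1/8$. For a state $s$ of node $v$, define

$$r(s,a)=-\frac\kappa2|a|^2+h\,b(s)\,\psi(a-x^v). \tag{8}$$

The reward and its first $k$ derivatives are bounded by $\kappa+hB_k\le1$. The function $a\mapsto\sum_{s'}p(s'|s,a)f(s')$ is affine, with gradient of norm at most $\|f\|_\infty/2$. Hence the MDP is $k$-smooth for every choice of keys.

## 4. Matching Algorithms

We now show that Equation 3 attains the lower bound, however the budget is divided between training and lookahead.

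### 4.1. Exact and Approximate Updates

The exact update improves the value of every state. A proximal version of this fact appears in Ju and Lan (2022). We also need a form that tolerates errors with arbitrary dependence across states.

**Lemma 1.** *In a 2-smooth MDP, every policy $\mu$ and state $s$ satisfy*

$$V^{\mu^+}(s)\ge V^\mu(s)+\frac{e^\mu(s)^2}{2H}. \tag{9}$$

*Let $\hat g$ be a random function with $\mathbb E|\hat g(s')-g^\mu(s')|\le\delta$ for all $s'$, and put $\mu'(s')=\Pi(\mu(s')+\hat g(s')/H)$. Then $\mathbb E[V^{\mu'}(s)]\ge V^{\mu^+}(s)-H\delta$.*

*Proof.* Put $y=\mu^+(s)-\mu(s)$. The optimality condition for the projection gives $\langle g^\mu(s),y\rangle\ge H|y|^2$. Since $\|D_a^2Q^\mu\|\le H$,

$$Q^\mu(s,\mu^+(s))-V^\mu(s)\ge\frac H2|y|^2=\frac{e^\mu(s)^2}{2H}.$$

This holds in every state, so Equation 2 and $\rho_s^{\mu^+}(s)\ge1$ give Equation 9.

Next, $Q^{\mu'}$ is $H$-Lipschitz in the action and $\Pi$ is non-expansive. Equation 2 therefore gives

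$$
\begin{aligned}
V^{\mu^+}(s)-V^{\mu'}(s)&=\sum_{s'}\rho_s^{\mu^+}(s')\big[Q^{\mu'}(s',\mu^+(s'))-Q^{\mu'}(s',\mu'(s'))\big]\\
&\le\sum_{s'}\rho_s^{\mu^+}(s')\,|\hat g(s')-g^\mu(s')|.
\end{aligned}
$$

The weights do not depend on $\hat g$ and sum to $H$. Taking expectations completes the proof. $\square$

### 4.2. Updates at Decision Time

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C=C(\gamma)$ with the following property. For $m\ge2$, $T\ge0$ and $N\le2^{m/20}$, there is a $(T,1,N)$-agent such that, on every 2-smooth MDP and for every state distribution $\nu$,*

$$\mathbb E[\mathcal E_\nu(\hat\mu)]\le\frac{C}{1+T+\log_m(1+N)}. \tag{10}$$

*The agent uses only first derivatives of the critic, and no derivatives from the simulator.*

*Proof.* Start from $\mu_0\equiv0$. During training, compute and store $\mu_{t+1}=\mu_t^+$ for $t<T$. Later policies are defined by the same update with an estimated gradient, and are evaluated on demand.

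*The estimate.* Let $\tau=1/(Hm^2)$. To estimate $Q^\mu(s,a)$, average the discounted returns of $\lceil64/\tau^4\rceil$ independent rollouts of length $\lceil H\ln(8/\tau^2)\rceil$. Sampling and truncation each contribute at most $H\tau^2/8$ to the expected absolute error.

To estimate a coordinate of $g^\mu(s)$, take a one-sided finite difference at $\mu(s)$ with step $\tau$, in a direction that stays inside the box. Its expected absolute error is at most

$$\frac{H\tau}2+\frac2\tau\cdot\frac{H\tau^2}4=\frac1{m^2}.$$

Summing over coordinates gives $\mathbb E|\hat g(s)-g^\mu(s)|\le1/m$. The estimate uses $W$ simulator steps, where $1+W\le m^{d}$ for some $d=d(\gamma)\ge1$.

*The recursion.* Let $D=\lfloor\log_m(1+N)/d\rfloor$, and note that $D\le m$. For $T\le t<T+D$, define

$$\mu_{t+1}(s)=\Pi\big(\mu_t(s)+\hat g_t(s)/H\big),$$

where $\hat g_t$ is the above estimate for $\mu_t$. The seed holds a separate block of $W$ independent uniform numbers for each $t$, and this block drives the rollouts for $\hat g_t(s)$ at every $s$. Thus each $\mu_t$ is a deterministic policy given the seed, and it is independent of the block used for $\hat g_t$.

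Let $N_j$ be the largest number of calls needed to evaluate $\mu_{T+j}$ at one state. Then $N_0=0$ and $N_{j+1}\le N_j+W(1+N_j)$. Hence $1+N_j\le(1+W)^j\le1+N$ for all $j\le D$.

*The guarantee.* Apply Lemma 1 to each update, conditionally on the current policy, and apply Equation 9 once more to $\mu_{T+D}$. Values lie in $[-H,H]$, so the sum telescopes to

$$\sum_{t=0}^{T+D}\mathbb E\big[e^{\mu_t}(s)^2\big]\le2H\left(2H+\frac{DH}m\right)\le6H^2$$

for every $s$. Let $\hat\mu=\mu_t$, where the seed selects $t$ independently and uniformly from $\{0,\dots,T+D\}$. Then $\mathbb E[\mathcal E_\nu(\hat\mu)]\le6H^2/(1+T+D)$. Since $1+D\ge(1+\log_m(1+N))/(2d)$, Equation 10 holds with $C=12dH^2$. $\square$

### 4.3. The Minimax Rate

Let $R(T,K,N)$ be the infimum over agents of the worst-case value of $\mathbb E[\mathcal E_\nu(\hat\mu)]$, taken over $k$-smooth MDPs, their simulators, and distributions $\nu$. Theorems 1 and 2 together give the following result.

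**Theorem 3.** *Fix $\gamma\in(0,1)$ and $k\ge2$. If $m\ge2^{34}$, $K\ge1$ and $T,K,N\le2^{m/20}$, then*

$$\frac c{1+T+\log_m(1+N)}\le R(T,K,N)\le\frac C{1+T+\log_m(1+N)}.$$

For such $m$ and $K$, and for small $\varepsilon$, solving $R\le\varepsilon^2$ gives the two statements in the introduction.

- If $N=0$ and $m\ge20\log_2(C/\varepsilon^2)$, the least sufficient $T$ is $\Theta(\varepsilon^{-2})$.
- If $1+T\le c/(2\varepsilon^2)$ and $m/\log_2m\ge20C/\varepsilon^2$, the least sufficient $N$ is $m^{\Theta(1/\varepsilon^2)}$.

## 5. Discussion and Related Work

Two hypotheses of Theorem 1 cannot simply be dropped. First, the discount must be positive. When $\gamma=0$, projected gradient ascent on $r(s,\cdot)$ finds an action with $e^2\le4/N$ in $N$ calls. Any positive discount replaces this dependence on $N$ by a dependence on $\log_mN$. Second, search over actions must be limited. Exact policy iteration satisfies $\|V^*-V^{\mu_T}\|_\infty\le2H\gamma^T$, so Equation 9 gives $\mathcal E_\nu(\mu_T)\le4H^2\gamma^T$. The gap between $\gamma^T$ and $1/T$ is the worst-case price of giving up global maximisation.

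The result has several limitations. It is asymptotic, and we have not optimised the threshold on $m$. It concerns a bounded action box, whereas the theory of Silver et al. (2014) is stated on $\mathbb R^m$. It measures the gradient against all changes of the policy, and a restricted actor may have a small parameter gradient while $\mathcal E_\nu$ is large. It is therefore consistent with convergence guarantees in parameter space, such as those of Xiong et al. (2022).

The closest upper bound is due to Ju and Lan (2022). They show that, for each state, some iterate of policy mirror descent has a squared stationarity measure of order $1/T$. The training part of Theorem 2 follows their argument. Among lower bounds, Barua and Khodadadian (2026) analyse exact natural policy gradient with finite actions and a constant step-size, and Paczolay et al. (2026) treat noisy black-box feedback. Theorem 1 applies to every agent in our model and requires no noise.

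For a single non-convex function with Lipschitz derivatives of order $k-1$, the dimension-free complexity of finding an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-k/(k-1)})$ (Carmon et al., 2020). Zhou et al. (2025) extend the lower bound to polynomially many parallel queries. These lower bounds weaken as $k$ grows, and use dimension polynomial in $1/\varepsilon$. Our iteration bound stays at $\varepsilon^{-2}$ for every $k$, and uses logarithmic dimension. It does not follow from a single-function example, since one training iteration may contain an entire run of a local optimiser.

With $A$ discrete actions and a fixed discount, sparse sampling achieves global $\varepsilon$-optimality with $(A/\varepsilon)^{O(\log(1/\varepsilon))}$ calls per decision (Kearns et al., 2002). Exponential lower bounds for planning, such as that of Weisz et al. (2022), also concern global optimality. We know of no earlier lower bound on lookahead that is exponential in $1/\varepsilon^2$ for an averaged first-order criterion, nor of a matching trade-off with training.

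Several ingredients of the proofs are borrowed. Revealing one secret per round is a standard device in oracle complexity (Nemirovski, 1994; Carmon et al., 2020). Hidden corners of a cube appear in Weisz et al. (2022). Using expanders to keep a small fraction of errors from spreading comes from fault-tolerant computation (Pippenger, 1985). Our lookahead model is a local computation algorithm in the sense of Rubinfeld et al. (2011), and unrolling an iterative method on demand follows Kearns et al. (2002) and Parnas and Ron (2007). Behnezhad et al. (2023) prove a lower bound of a similar form for local computation of matchings.

## 6. Conclusion

We have determined, up to constants, how training iterations and lookahead combine to reduce the mean-squared projected action-value gradient in smooth discounted MDPs with high-dimensional actions. For budgets up to $2^{m/20}$, the minimax rate depends only on $T+\log_m(1+N)$. The natural deterministic policy gradient, continued recursively at decision time, attains this rate.

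## Appendix A. Expansion

Throughout the appendices we use the MDPs of Section 3.3, with $m\ge2^{34}$. For a set $Y$ of nodes in layer $l<L$ and $0<\eta\le1$, let $\Gamma_\eta(Y)$ be the set of nodes in layer $l+1$ with at least $\eta m$ children in $Y$. The following spectral estimate is standard.

**Lemma 2.** *If $|Y|\le\eta n/2$, then $|\Gamma_\eta(Y)|\le16|Y|/(\eta^2m)$.*

*Proof.* Let $P$ be the matrix that averages over children. It preserves constants. On vectors of mean zero, its squared norm is at most $4(m-1)/m^2\le4/m$. Therefore

$$\Big|P\mathbf 1_Y-\frac{|Y|}n\mathbf 1\Big|^2\le\frac{4|Y|}m.$$

Every node of $\Gamma_\eta(Y)$ contributes at least $\eta^2/4$ to the left side. $\square$

## Appendix B. Small Gradients Force the Keys

Fix the keys and a deterministic policy $\mu$. Define $z^v=0$ in layer 1. In the other layers, define

$$z^v_j=\frac{V^\mu(v_j,j,+1)-V^\mu(v_j,j,-1)}{h\sqrt m}. \tag{11}$$

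By Equations 7 and 8, every state $s$ of node $v$ satisfies

$$Q^\mu(s,a)=C_v-\frac\kappa2|a-z^v|^2+h\,b(s)\,\psi(a-x^v), \tag{12}$$

where $C_v$ is the same for all states of $v$ and all actions.

**Lemma 3.** *For every state $s$ of node $v$,*

$$e^\mu(s)\ge\kappa\big(|\mu(s)-x^v|-|z^v-x^v|\big). \tag{13}$$

*Also, $|z^v_j|\le3/\sqrt m$ for all $v$ and $j$.*

*Proof.* Write $a=\mu(s)$. Differentiating Equation 12 gives

$$g^\mu(s)=\lambda(x^v-a)+\kappa(z^v-x^v),\qquad\lambda=\kappa-2h\,b(s)\,\chi'(|a-x^v|^2).$$

We have $\chi'\le0$, and the bound on $D^2\psi$ gives $|\nabla\psi(y)|\le B_k|y|$. Hence $\kappa\le\lambda\le\kappa+hB_k\le1$. The point $a+\lambda(x^v-a)/H$ therefore lies in $\mathcal A$. Since $\Pi$ is non-expansive, $\mu^+(s)$ is within $\kappa|z^v-x^v|/H$ of this point. Equation 13 follows.

We prove the second claim by induction on the layer. It holds in layer 1. If it holds at the child $v_j$, then $|z^{v_j}|\le3$. Actions have norm at most one, so expanding the square in Equation 12 shows that the values of any two states of $v_j$ differ by at most

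$$\kappa/2+2\kappa|z^{v_j}|+h\le(1/8+3/2+1)h\le3h.$$

Now apply Equation 11. $\square$

Set $\alpha=10^{-4}$. Call a state *settled* if $e^\mu(s)\le\kappa/20$. Call a node *aligned* if $|z^v-x^v|\le1/20$. By Equation 13, a settled state of an aligned node has its action within $1/10$ of the key.

**Lemma 4.** *Suppose that in every layer at most a fraction $\alpha^2/32$ of the states are unsettled. Then more than half of the states in layer $L$ have their action within $1/10$ of their node's key.*

*Proof.* Consider a node $v$ above layer 1. Call the edge $(v,j)$ *sound* if $v_j$ is aligned and both states $(v_j,j,\pm1)$ are settled.

For a sound edge, the actions in both states lie within $1/10$ of $x^{v_j}$ and within $3/20$ of $z^{v_j}$. In Equation 12 the bump then equals one in both states, so the difference of the bonus terms is exactly $h\sqrt m\,x^v_j$. The quadratic terms differ by at most $(\kappa/2)(3/20)^2<h/300$. Thus

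$$|z^v_j-x^v_j|\le\frac1{300\sqrt m}.$$

For any other edge, Lemma 3 gives $|z^v_j-x^v_j|\le4/\sqrt m$. If $v$ has at most $\alpha m$ unsound edges, then

$$|z^v-x^v|^2\le300^{-2}+16\alpha<20^{-2},$$

and $v$ is aligned.

Let $F_l$ be the set of unaligned nodes in layer $l$. We show by induction that $|F_l|\le\alpha n/4$. The set $F_1$ is empty. A node of $F_{l+1}$ has more than $\alpha m$ unsound edges, so it is of at least one of two kinds.

- It lies in $\Gamma_{\alpha/2}(F_l)$. By Lemma 2 there are at most $64|F_l|/(\alpha^2m)\le\alpha n/8$ such nodes, because $m\ge128/\alpha^2$.
- At least $\alpha m/2$ of its edges have an unsettled state. Each state of layer $l$ belongs to exactly one edge, so there are at most $(\alpha^2/32)(2mn)/(\alpha m/2)=\alpha n/8$ such nodes.

This completes the induction. In layer $L$, the fraction of states that are settled and belong to aligned nodes is therefore at least $1-\alpha/4-\alpha^2/32>1/2$. $\square$

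## Appendix C. The Cost of Finding the Keys

We now let the keys be random. We may fix the agent's seed, since the bounds below hold for every seed.

We answer the agent's requests using *probes*. A probe is a pair $(v,a)$. It is a *hit* if $|a-x^v|\le1/5$, and a *miss* otherwise. A miss reveals only that it is a miss. A hit *opens* the node: it reveals $x^v$ and the values of $b$ on all states of $v$, and the node stays open afterwards. In either case the probe determines $r(s,\cdot)$ in a neighbourhood of $a$, for every state $s$ of $v$.

The transitions do not depend on the keys, so one probe answers a simulator call. A training iteration is answered by two *rounds* of probes. The first round probes the action $\mu(s)$ at the node of every state $s$, which determines $V^\mu$. The second round uses one probe for each critic query.

Within a round, the probes for one state do not depend on that round's answers at other states. We may therefore process each round in decreasing order of layer. Training consists of $2T$ such rounds.

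Call a probe *lucky* if it opens a previously closed node above layer 1, at a time when fewer than $m/2$ of that node's children are open.

**Lemma 5.** *Consider an adaptive sequence of probes in which no node is probed more than $2^{m/4-1}$ times. Conditionally on all earlier answers, each probe is lucky with probability at most $2^{1-m/4}$.*

*Proof.* Fix an action $a$, and give its zero coordinates the sign $+1$. Each coordinate in which a corner $x$ has the opposite sign to $a$ contributes at least $1/m$ to $|a-x|^2$. The number of corners within $1/5$ of $a$ is therefore at most

$$\sum_{i\le m/25}\binom mi\le2^{m/4},$$

since the binary entropy of $1/25$ is less than $1/4$.

Every answer is a conjunction of conditions, each of which concerns a single key. Given the earlier answers, the keys are therefore independent, and each is uniform on the set of values consistent with those answers.

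Let $v$ be a closed node above layer 1 with fewer than $m/2$ open children. Each open child fixes one coordinate of $x^v$. Each earlier miss at $v$ excludes at most $2^{m/4}$ corners. There are no other conditions on $x^v$. Thus at least

$$2^{m/2}-2^{m/4-1}\,2^{m/4}=2^{m/2-1}$$

corners remain, and at most $2^{m/4}$ of them make the next probe a hit. $\square$

**Lemma 6.** *With probability at least $1/2$, at most a quarter of the states $s$ in layer $L$ have $\hat\mu(s)$ within $1/5$ of their node's key.*

*Proof.* For a state $s$ of a node $v$ in layer $L$, the *run at $s$* consists of the probes used to compute $\hat\mu(s)$, followed by the extra probe $(v,\hat\mu(s))$. Each run has at most $N+1$ probes. We treat each run as a separate continuation of training.

*Step 1: lucky probes are rare.* Put $U=2^{m/20}$, so that $L\le4U$. Training probes each node at most $2m(K+1)T\le4mU^2$ times. Training followed by one run probes each node at most $5mU^2\le2^{m/4-1}$ times, so Lemma 5 applies.

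Let $\Lambda$ be the set of nodes opened by lucky probes during training. Then

$$\mathbb E|\Lambda|\le nL\cdot4mU^2\cdot2^{1-m/4}\le32mn\,2^{-m/10}\le n/64.$$

Each run contains a lucky probe with probability at most $(N+1)2^{1-m/4}\le1/32$. Two applications of Markov's inequality show that, with probability at least $1/2$, we have $|\Lambda|\le n/16$ and at most one eighth of the runs contain a lucky probe. Assume both from now on.

*Step 2: training opens few nodes above layer $2T$.* Let $\Lambda_l$ be the part of $\Lambda$ in layer $l$, and define

$$Y_1=\emptyset,\qquad Y_{l+1}=\Lambda_{l+1}\cup\Gamma_{1/4}(Y_l).$$

For any set $Y$ of at most $n/8$ nodes in one layer, Lemma 2 gives

$$|\Gamma_{1/4}(Y)|\le\frac{256|Y|}m\le\frac{|Y|}{\sqrt m}. \tag{14}$$

By induction, $|Y_l|\le n/8$ for every $l$.

We claim that a node of layer $l$ first opened in a round $t<l$ belongs to $Y_l$. Rounds are numbered from 1, so this is vacuous for $l=1$. Suppose that a node of layer $l+1$ is first opened in a round $t<l+1$. If the probe is lucky, the node lies in $\Lambda_{l+1}$. Otherwise at least $m/2$ of its children are already open. Rounds are processed in decreasing order of layer, so these children were opened by round $t-1<l$. By induction they belong to $Y_l$, and the node lies in $\Gamma_{1/4}(Y_l)$. This proves the claim.

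In particular, for $l>2T$, every node of layer $l$ opened during training belongs to $Y_l$.

*Step 3: lookahead cannot cross the remaining layers.* Consider the run at a state of a node $v$ in layer $L$, with $v\notin Y_L$. Suppose that the run contains no lucky probe and that its final probe is a hit. Let $X_l$ be the set of nodes in layer $l$, outside $Y_l$, that are first opened during this run. Then $v\in X_L$ by Step 2, and $|X_l|\le N+1\le n/8$ for every $l$.

Let $2T<l<L$, and take a node of $X_{l+1}$. At least $m/2$ of its children were open when it was opened. Fewer than $m/4$ of its children lie in $Y_l$, since the node is outside $Y_{l+1}$. The other open children were not opened during training, so they lie in $X_l$. Hence $X_{l+1}\subseteq\Gamma_{1/4}(X_l)$. Equations 14 and 6 now give

$$1\le|X_L|\le(N+1)\,m^{-(L-2T-1)/2}<1,$$

which is a contradiction.

The final probe of a run can therefore be a hit only if its node lies in $Y_L$ or the run contains a lucky probe. Each possibility accounts for at most one eighth of the states in layer $L$. $\square$

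## Appendix D. Proof of Theorem 1

On the event of Lemma 6, the conclusion of Lemma 4 fails for $\hat\mu$. In some layer, more than a fraction $\alpha^2/32$ of the states must then be unsettled. Each layer has $\nu$-mass $1/L$. Averaging over the keys and the seed gives

$$\mathbb E[\mathcal E_\nu(\hat\mu)]\ge\frac12\cdot\frac1L\cdot\frac{\alpha^2}{32}\cdot\Big(\frac\kappa{20}\Big)^2.$$

Some fixed choice of keys therefore satisfies the same inequality, with the expectation taken over the seed alone. Since $L\le2(1+T+\log_m(1+N))$, Equation 5 holds with $c=\alpha^2\kappa^2/51200$.

The transitions are affine in the action and do not depend on the keys, which gives the first property.

For the second property, suppose that $e^\mu\equiv0$. In layer 1 we have $z^v=x^v$. Whenever this equality holds throughout a layer, Equation 13 forces $\mu(s)=x^v$ in all states of that layer. Equations 11 and 12 then give $z^v=x^v$ throughout the next layer. Thus at most one policy is locally greedy. An optimal deterministic policy exists by compactness and continuity, and Equation 9 shows that it is locally greedy.

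For the third property, suppose that the current node is uniformly distributed. Above layer 1, each child is selected with probability $1/m$ whatever the action, and each node below layer $L$ has $m$ parents. Layer 1 sends its mass uniformly to layer $L$. The next node is therefore also uniformly distributed.

Each state of layer $L$ then has probability exactly $1/(2mnL)$. Any other state is entered from exactly one node, which has probability $1/(nL)$, and the transition probability lies between $1/(4m)$ and $3/(4m)$. Since $|\mathcal S|=2mnL$, the state distribution lies between $\nu/2$ and $3\nu/2$ at every time. $\square$
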